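# Exponential Space Lower Bounds for DQBF Preprocessing without New Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vivification, unit propagation look-ahead (UPLA), and the redundancy property DQRAT⁺ simplify dependency quantified Boolean formulas (DQBFs) without introducing variables. For a linear prefix with $n$ variables, the underlying propagation test refutes every unsatisfiable formula in $2^{O(n)}$ steps, with at most $2n+1$ additional clauses at any time.

We show that this fails for general prefixes. We construct DQBFs of polynomial size that these techniques can refute, but only by passing through a formula with exponentially many clauses. A second family has refutations of singly exponential length, yet needs doubly exponentially many steps even if nearly the square of the minimum number of clauses may be stored. The bounds allow DQRAT⁺ additions, arbitrary deletions, a SAT oracle, and the reflexive resolution path and pure universal dependency schemes. They require that no variables are added: with linearly many new variables, both families have refutations in polynomial space.

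## 1 Introduction

Solvers for propositional satisfiability (SAT) and quantified Boolean formulas (QBFs) usually simplify their input before the search begins. The same is true for dependency quantified Boolean formulas (DQBFs) [16], whose dependency sets need not be linearly ordered and whose decision problem is NEXPTIME-complete [14].

Many simplifications assume that a clause is false and then run unit propagation. Lonsing and Egly [13] showed how to use universal reduction inside this test for QBF. Wimmer and Hu [15] extended their approach to DQBF and obtained stronger forms of vivification, of UPLA, and of Blinkhorn's redundancy property DQRAT [6].

One can get more out of these rules by iterating them, choosing their order well, and adding redundant clauses that enable later simplifications. A preprocessor has to keep the formula small while doing so. For QBF this is no obstacle in principle, since linearly many additional clauses suffice to refute any unsatisfiable formula (Theorem 1).

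In this paper we prove that for DQBF it is an obstacle, as long as no variables are added. For $a,b\ge2$ we construct a refutable DQBF with $2N$ variables, $N=6a+4b+7$, and $O(N^4)$ clauses. Every refutation that introduces no variables and stores at most $s$ clauses at a time has at least
$$\Bigl\lfloor \frac{2^a}{120N^2s}\Bigr\rfloor^{2^b-2}$$
steps (Theorem 3). This yields an exponential space lower bound, tight for these formulas up to a polynomial factor, and a doubly exponential trade-off between length and space. The bounds also cover the proof system DQRAT and its extension by Chew and Peitl [9], without their rule for adding variables. No complexity assumption is used.

It is known that Q-resolution cannot refute some unsatisfiable DQBFs at all [1]. Our formulas are within reach of the rules, and we are not aware of an earlier superpolynomial space bound for such formulas. The closest results concern propositional resolution. There, linear space always suffices [11], but saving space can increase the length superpolynomially [2, 3], and restricting the width can force far more than linear space [5]. For RAT proofs without new variables, Buss and Thapen [7] proved an exponential length bound when deletion is forbidden. With deletion, variables can be recycled, and it is open whether the system simulates extended resolution [10]. We do not settle that propositional question.

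The use of pebbling to bound proof space is standard (see [3]), and our final counting argument follows that of Lengauer and Tarjan [12] for stacked graphs. The new ingredients address two difficulties. A DQBF clause speaks about exponentially many values of a Skolem function at once, and DQRAT⁺ can overwrite values that are not needed.

## 2 Foundations

A DQBF $\Pi:\varphi$ consists of a prefix $\Pi$ and a matrix $\varphi$, which is a set of non-tautological clauses. The prefix gives each existential variable $y$ a set $D_y$ of universal variables. The formula is *satisfiable* if each $y$ can be replaced by a function of $D_y$ such that $\varphi$ becomes a tautology.

Let $\mathrm{dep}(y)=D_y$ for existential $y$ and $\mathrm{dep}(x)=\{x\}$ for universal $x$. For a clause $C$, let $\mathrm{dep}(C)$ be the union over its variables. *Universal reduction* removes from a clause universal literals on which none of its existential literals depends.

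**Definition 1 (Propagation, DQAT [15]).** Given a clause $C$, make the variables in $\mathrm{dep}(C)$ existential without dependencies. Then run unit propagation on $\varphi\land\neg C$, applying universal reduction to the simplified clauses. We write $\varphi\vdash_C\ell$ if this produces the literal $\ell$, and $\varphi\vdash_C\bot$ if it produces a conflict. In the latter case $C$ has property *DQAT*.

*Vivification* replaces a clause by a subclause $C$ with $\varphi\vdash_C\bot$, or by a subclause $C\lor\ell$ with $\varphi\vdash_C\ell$. *UPLA* on a variable $v$ runs the propagations for $C=v$ and $C=\neg v$. It adds units and equivalences that follow propositionally from the clauses $C$ and $C\lor\ell$ obtained in this way.

**Definition 2 (DQRAT⁺ [6, 15]).** The *outer variables* of an existential $y$ are the variables $v$ with $\mathrm{dep}(v)\subseteq D_y$. For a universal $x$, let $K_x$ be the intersection of the sets $D_y$ that contain $x$. Its outer variables are those in $K_x$ and the existential $y$ with $D_y\subseteq K_x\setminus\{x\}$.

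Let $\ell\in C$ and $\neg\ell\in D$, and let $O$ consist of the literals of $D$ on outer variables of $\mathrm{var}(\ell)$. The *outer resolvent* is $C\cup(O\setminus\{\neg\ell\})$ if $\ell$ is existential, and $(C\setminus\{\ell\})\cup O$ otherwise. The clause $C$ has property *DQRAT⁺* on $\ell$ if all its outer resolvents with clauses of $\varphi$ are tautological or have DQAT.

**Definition 3 (Pure Universal Dependency Scheme [9]).** Let $\ell$ be a universal literal. Among the existential literals that depend on $\mathrm{var}(\ell)$, let $R(\ell)$ be the least set with the following properties:

- It contains those that occur in a clause together with $\ell$.
- If $\kappa\in R(\ell)$ and a clause $D$ contains $\neg\kappa$ but not $\neg\ell$, then it contains those in $D\setminus\{\neg\kappa\}$.

A pair $(x,y)$ belongs to $\mathcal D^{\forall\mathrm{pure}}$ if $\kappa\in R(x)$ and $\neg\kappa\in R(\neg x)$ for some literal $\kappa$ on $y$.

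This scheme removes every dependency that the reflexive resolution path scheme of DQRAT removes.

**Definition 4 (Refutation).** A *step* is one of the following operations. None of them introduces a variable.

- **(S1)** Add a clause that has DQAT or is a propositional consequence of the matrix.
- **(S2)** Apply vivification to one clause or UPLA to one variable.
- **(S3)** Add a clause that has DQRAT⁺ on an existential literal.
- **(S4)** Apply universal reduction to a clause, or remove a universal literal on which the clause has DQRAT⁺ with respect to the other clauses.
- **(S5)** Delete any set of clauses.
- **(S6)** Change the dependency sets, keeping $x\in D_y$ for all $(x,y)\in\mathcal D^{\forall\mathrm{pure}}$.

A *refutation* is a sequence of steps that produces the empty clause. Its *length* is the number of steps. Its *space* is the largest number of clauses in any of its matrices.

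Every step turns a satisfiable formula into a satisfiable one [15, Theorems 1–6], [9, Theorem 10]. Hence all formulas in a refutation are unsatisfiable. A *DQAT step* adds or deletes one clause that has DQAT with respect to the others.

## 3 Space Requirements of Preprocessing

### 3.1 Linear Prefixes

Our upper bounds recompute clauses in order to delete them, as in Bennett's reversible simulation [4].

**Lemma 1.** Let $G$ be a directed acyclic graph of clauses, each of which has DQAT with respect to $\varphi$ and its predecessors. Assume that the in-degrees along each path sum to at most $\Delta$. Then any $C\in G$ can be added by DQAT steps with at most $\Delta+1$ clauses outside $\varphi$ at any time. If at most $P$ paths end in $C$, each with at most $M$ arcs, then $2^MP$ steps suffice.

*Proof.* To add or remove a clause, recursively add its missing predecessors, then add or remove the clause, and then recursively remove the predecessors just added. The call stack forms a path. Every additional clause other than $C$ is a predecessor of a clause on this path. A path with $m$ arcs accounts for at most $2^m$ calls. ∎

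**Theorem 1.** Every unsatisfiable QBF with $n$ variables has a refutation by at most $2\cdot4^n$ DQAT steps with at most $2n+1$ additional clauses at any time.

*Proof.* Consider the assignments $\rho$ to initial parts of the prefix under which the QBF is false. Let $C_\rho$ be the clause negating $\rho$. If $\rho$ is total, it falsifies a clause of the matrix, so $C_\rho$ has DQAT. If the next variable is existential, $C_\rho$ has DQAT given the clauses of both extensions of $\rho$. If it is universal, it lies outside $\mathrm{dep}(C_\rho)$, and the clause of one false extension reduces to a conflict. Apply Lemma 1 to the empty clause. ∎

### 3.2 Formulas on the Hypercube

From now on, let $X=\{x_1,\dots,x_N\}$ with $N\ge4$, and
$$\Pi_N=\forall x_1\dots\forall x_N\ \exists y_1(X\setminus\{x_1\})\dots\exists y_N(X\setminus\{x_N\}).$$
The only existential outer variable of $y_i$ is $y_i$, and the only outer variable of $x_i$ is $x_i$.

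We regard an assignment $\alpha$ of $X$ as a *vertex* of the $N$-cube. Flipping coordinate $i$ gives $\alpha^i$, and $\{\alpha,\alpha^i\}$ is the *$i$-edge* at $\alpha$. A function for $y_i$ assigns a value to each $i$-edge. Candidate Skolem functions are therefore *labellings* of all edges by 0 and 1.

A clause $C$ *covers* $\alpha$ if all its universal literals are false at $\alpha$. In that case $C_\alpha$ denotes its existential part. Let $\varphi_\alpha$ be the set of these parts for the clauses of $\varphi$ covering $\alpha$. A labelling *satisfies* $\alpha$ if its values on the edges at $\alpha$ satisfy $\varphi_\alpha$. Thus $\Pi_N:\varphi$ is satisfiable if and only if one labelling satisfies all vertices.

A literal $\ell$ on $y_i$ is *pure* on an $i$-edge if no clause covering one of its endpoints contains $\neg\ell$.

**Definition 5 (Elementary Steps).**

- **(E1)** Add a propositional consequence of $\varphi$.
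- **(E2)** Add a clause obtained from one in $\varphi$ by reducing some universal literals.
- **(E3)** Add a clause $C$ with a literal $\ell$ on $y_i$, provided that at every vertex $\alpha$ covered by $C$, either $\varphi_\alpha\models C_\alpha$ or $\ell$ is pure on the $i$-edge.
- **(E4)** Add $C\setminus\{\ell\}$, where $C\in\varphi$, $\ell$ is universal, and $\neg\ell$ does not occur in $\varphi$.
- **(E5)** Delete any set of clauses.

The next proof replaces propagation by explicit reductions, an idea used for QBF by Chew and Clymo [8].

**Lemma 2.** Under $\Pi_N$, a step (S1)–(S5) between matrices with at most $s\ge2$ clauses can be replaced by steps (E1)–(E4) followed by a single step (E5). All intermediate matrices have at most $5Ns$ clauses.

*Proof.* Consider the propagation for a clause $C$. We add $C\lor\ell$ for each newly produced literal $\ell$ in turn. The clause that produces $\ell$ consists of $\ell$, literals already falsified, and a set $W$ of universal literals on variables outside $\mathrm{dep}(C\lor\ell)$. So we can add $C\lor\ell\lor W$ by (E1) and then $C\lor\ell$ by (E2). A conflict gives $C$ in the same way. One propagation adds at most $4N+2$ clauses, all containing $C$. This handles (S1) and (S2).

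For (S3), with $\ell\in C$ on $y_i$, first add all non-tautological outer resolvents in this manner. Let $C$ cover $\alpha$, and let $\ell$ not be pure on the $i$-edge at $\alpha$. Then some $D$ with $\neg\ell\in D$ covers $\alpha$ or $\alpha^i$. It is not one of the added clauses, since these contain $\ell$. Its outer resolvent with $C$ covers $\alpha$ and has existential part $C_\alpha$. Hence (E3) applies.

In (S4), universal reduction is covered by (E2). Otherwise a literal $\ell$ is removed from $C$ by DQRAT⁺. If $\neg\ell$ does not occur, use (E4). If it does, add the outer resolvent $(C\setminus\{\ell\})\cup\{\neg\ell\}$, and then $C\setminus\{\ell\}$ by (E1).

Finally, delete all unwanted clauses. There are at most $s$ propagations and at most $s$ further additions, and $2s+(4N+2)s\le5Ns$. ∎

### 3.3 The Hard Formulas

Fix $a,b\ge2$ and set
$$n=3a+2b+3,\qquad N=2n+1,\qquad w=2^a,\qquad k=2^b.$$
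We define $\Psi_{a,b}=\Pi_N:\psi$ by listing $\psi_\alpha$ for every vertex. A *rule* $i_1,\dots,i_r\to j$ at $\alpha$ stands for the clause $\neg y_{i_1}\lor\dots\lor\neg y_{i_r}\lor y_j$. The corresponding edges at $\alpha$ are its *premises* and its *head*. A rule without premises is a *fact*.

The formula has two parts. The *core* interleaves an odd and an even copy of a stack of butterfly graphs, and the even copy waits for the odd one. A clause that records many odd facts at once would then also assert even facts that are not yet available. The *guard* makes the remaining edges at the even vertices necessary for the contradiction, so that DQRAT⁺ cannot overwrite them.

**The control cycle.** Coordinates $1,\dots,n$ are the *base coordinates*. A *base vertex* has all other coordinates 0. We divide the base coordinates into *control* coordinates $c_1,\dots,c_{2a}$, $z_1,\dots,z_b$, $d_1,\dots,d_{b+1}$, a *word* $u=(u_0,\dots,u_a)$, and one more coordinate $h$.

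For $0\le z<k$, *junction $z$* is the control assignment in which $z_1,\dots,z_b$ spell $z$ in binary, lowest bit first, and the other control coordinates are 0. Let $j$ be the position of the lowest 0 bit of $z$, or $b+1$ if there is none. We move to junction $z+1 \bmod k$ by flipping, in this order,
$$d_j,\quad c_1,\dots,c_{2a},\quad z_1,\dots,z_{\min(j,b)},\quad c_1,\dots,c_{2a},\quad d_j .$$
The control assignments reached by these flips are the *states* of *segment $z$*. There are at most $N$ of them, and the last is the next junction. All states are distinct: within a segment this is clear, and $j$ together with the unchanged higher bits determines $z$. So the states form a cycle.

The first $4a$ states of each segment are called *stages* $(1,1),\dots,(1,4),\dots,(a,1),\dots,(a,4)$. A stage $(i,\cdot)$ has *index* $i$. All other states have index $a$.

**The core.** Core rules are placed at base vertices whose control part is a state. Let $f$ and $g$ be the directions in which the cycle enters and leaves that state. At the stages of index $i$, the rules are as follows.

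| $u_0u_ih$ | $(i,1)$ | $(i,2)$ | $(i,3)$ | $(i,4)$ |
|---|---|---|---|---|
| 000 | $f\to g$ | $f\to u_i$ | $u_i\to g$ | $f\to g$ |
| 110 | $f\to g$ | $f\to u_0$ | $u_0\to g$ | $f\to g$ |
| 010 | $f\to h$ | $u_0,u_i\to g$ | $f\to u_0$; $f\to u_i$ | $h\to g$ |
| 100 | $f\to h$ | none | none | $h\to g$ |
| 011 | $h\to g$ | $f\to u_i$ | $u_i\to g$ | $f\to h$ |
| 101 | $h\to g$ | $f\to u_0$ | $u_0\to g$ | $f\to h$ |
| 001 | none | $u_0,u_i\to g$ | $f\to u_0$; $f\to u_i$ | none |
| 111 | none | none | none | none |

At every other state except junction 0, the vertices with $h=0$ carry the rule $f\to g$. At junction 0, the vertices with $h=0$ carry:

- the fact $\to g$ if $u\neq0$;
- in addition the rule $f\to u_0$ if $u=(1,0,\dots,0)$;
- the rule $u_0\to g$ if $u=0$. This is the all-zero vertex, which we call $o$.

Heads of core rules are *core edges*. All other edges between base vertices are *spare*.

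Let $E_z(u)$ be the edge leaving junction $z$ with word $u$ and $h=0$. These edges form *layer $z$*. Such an edge is *odd* or *even* according to the parity of $u$, so a layer has $w$ edges of each kind.

The four stages of index $i$ combine the two words that differ exactly in $u_0$ and $u_i$, and pass the result on to both. Hence, for $z\le k-2$, there is exactly one premise-to-head chain from $E_z(u)$ to $E_{z+1}(u')$ if $u$ and $u'$ have the same parity, and none otherwise. We call this chain a *route*. Its *vertices* are those that carry its rules. The same holds for segment $k-1$, whose routes end with the edges entering junction 0.

**The guard.** For a base coordinate $v$, write $\hat v=n+v$. The *trigger* $\theta$ of a base vertex is the direction $N$, except at $o$, where it is the entering direction $f$.

1. At every base vertex $\alpha$ and for every base coordinate $v$, add the following. If the $v$-edge is a core edge, add $\theta\to\hat v$. If it is spare and $\alpha(v)=0$, add $\theta\to v$ and $\theta\to\hat v$. If it is spare and $\alpha(v)=1$, add $\theta,v\to\hat v$. At $o$, also add $\theta\to N$.

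2. Consider the vertices whose only non-base 1 is at $N$. If the base part is 0, add $N\to v$ for all $v\le n$. If its first 1 is at $r$, add $r\to N$, and $r\to v$ for all $v<r$. This *supply tree* derives all other triggers from that of $o$.

3. Consider the vertices whose only non-base 1 is at $\hat v$. If the base part has its first 1 at $r$, add $\hat v,1,\dots,r-1\to r$. If the base part is 0, add $\hat v,1,\dots,n\to\hat v+1$, with the further premise $\hat v-1$ when $v>1$. For $v<n$, add $\hat v+1\to\hat v$ at the vertex whose only 1s are at $\hat v$ and $\hat v+1$. These *collector trees* take the conjunction of all $\hat v$-edges at base vertices.

4. Let $\tau$ be the all-ones vertex. Start a walk with the last head of item 3, which leads to the vertex whose only 1s are at $N-1$ and $N$. Continue by flipping $N-2,N-3,\dots,4,2,3$, which leads to $\tau^1$. Then follow the *ring*
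$$\tau^1,\ \tau^{1,2},\ \tau^2,\ \tau^{2,3},\ \dots,\ \tau^N,\ \tau^{N,1},\ \tau^1,$$
where $\tau^{i,j}=(\tau^i)^j$. For any two consecutive edges of this walk, add the rule deriving the second from the first. At each $\tau^i$, also add $i-1\to i$, with indices modulo $N$.

Finally, $\psi_\tau$ consists of the clause $\neg y_1\lor\dots\lor\neg y_N$. Heads of guard rules are *guard edges*.

**Definition 6 (Paths and Twins).** A *path* is a sequence $e_1,\dots,e_M$ of edges in which each edge is a premise of a rule whose head is the next edge, and $e_M$ is an edge at $\tau$. It is *critical* if it starts with an odd edge of layer $k-1$. A vertex is *protected* if each of its $N$ edges lies on a critical path.

An *inner vertex* is a vertex of an odd route that lies at junction 1 or in one of the segments $1,\dots,k-2$. If its state has index $i$, its *twins* are obtained by flipping one coordinate $u_j$ with $j\in\{1,\dots,a\}\setminus\{i\}$.

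**Lemma 3.**

(a) Each edge is the head of at most one rule, whose vertex we call its *producer*. Every premise of a rule, and every edge at $\tau$, is produced at its other endpoint. The premise-to-head relation is acyclic.

(b) Each premise of a guard rule is followed by the head of that rule on some critical path.

(c) The vertex $\tau$ and all twins are protected. An inner vertex and its twins have the same core rules and the same spare directions.

(d) The matrix $\psi$ can be written with $O(N^4)$ clauses.

*Proof.* (a) The first two claims can be read off the rules. For acyclicity, order the edges as follows: the odd copy along the cycle, the $u_0$-edge at $o$, the even copy along the cycle, the $N$-edge at $o$, the supply tree, the other triggers, the spare edges, the $\hat v$-edges at base vertices, and the edges of items 3 and 4.

(b), (c) Every odd edge of layer $k-1$ leads to $E_0(0)$ through the $u_0$-edge at $o$. From $E_0(0)$, routes reach all even edges of layers $1,\dots,k-1$, and each of these leads to the trigger edge of $o$. Every guard edge is reached from that edge and leads to $\tau$. This gives (b) and shows that $\tau$ is protected.

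The rules at an inner vertex do not read the coordinate flipped to obtain a twin. So the twin has the same core rules and spare directions, and its core edges lie on the even routes just described. Its other edges are guard edges.

(d) A rule that holds on a subcube needs one clause. Items 2–4 need $O(N^2)$ clauses. For the base vertices, order the control coordinates as $d,c,z$. A state that is not a junction is classified by $j$ and its position in the segment. A junction is classified by its bits up to the first one that differs from $z_1$, or by all bits if there is none. This gives $O(N^2)$ classes. Each fixes an initial part of the ordered coordinates and determines $f$, $g$, and the stage.

A decision tree with $O(N^3)$ leaves therefore finds the class, or finds that the vertex is off the cycle. Within the same bound, it can also read $u_0,u_i,h$ and recognize the two special words at junction 0. Each leaf determines the core rules, the trigger, and the spare directions, and contributes $O(N)$ clauses. ∎

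**Theorem 2 (Upper Bounds).** Using DQAT steps only, $\Psi_{a,b}$ has a refutation of length at most $N2^N+2$, and a refutation of space $O(N2^b+N^4)$.

*Proof.* For a head $e$ in direction $i$, consider two clauses with existential part $y_i$. The clause $V_e$ covers only the producer of $e$, and $U_e$ covers exactly its two endpoints.

Given $U_{e'}$ for all premises $e'$ of its rule, $V_e$ has DQAT by plain unit propagation. Given $V_e$, the clause $U_e$ has DQAT, because $x_i\notin\mathrm{dep}(U_e)$ and $V_e$ reduces to a conflict. In the same way, the clauses $U_e$ for the edges at $\tau$ give the purely universal clause covering only $\tau$, and this gives the empty clause.

Adding these clauses in topological order proves the first claim. A path has $O(N2^b)$ core edges with at most two premises each, and $O(N)$ guard edges with at most $N$ premises each. So Lemma 1 proves the second. ∎

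### 3.4 Open Paths

We now describe what a refutation cannot change before it reaches layer $k-1$.

**Definition 7 (Open Path, Pebbled Edge).** Let $\varphi$ be a matrix, $\lambda$ a labelling, and $e_1,\dots,e_M$ a path. Let $\alpha_m$ be the producer of $e_m$, and let $\alpha_{M+1}=\tau$, so that $e_m=\{\alpha_m,\alpha_{m+1}\}$. Obtain $\lambda_m$ from $\lambda$ by setting $e_m,\dots,e_M$ to 0; in particular, $\lambda_{M+1}=\lambda$. The path is *open* if each $\lambda_m$, for $1\le m\le M+1$, satisfies all vertices other than $\alpha_m$.

An $i$-edge with producer $\alpha$ is *pebbled* if $\varphi_\alpha$ contains the unit clause $y_i$.

Suffixes of open paths are open. For $\psi$ and the all-ones labelling, every path is open by Lemma 3(a).

**Lemma 4.** Let $\Pi_N:\varphi$ be unsatisfiable and $e_1,\dots,e_M$ open.

(a) For all $m$, we have $\lambda(e_m)=1$, and no literal is pure on $e_m$.

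(b) If $e_{m-1}$ and $e_m$ have directions $i$ and $j$, some clause covering $\alpha_m$ contains $\neg y_i$ and $y_j$.

(c) None of $e_2,\dots,e_M$ is pebbled.

*Proof.* (a) The labellings $\lambda_m$ and $\lambda_{m+1}$ differ at most on $e_m$, and each vertex is satisfied by one of them. If they were equal, or if a literal were pure on $e_m$, one of them would satisfy all vertices.

(b) By unsatisfiability, $\lambda_m$ falsifies a clause at $\alpha_m$. Both $\lambda_{m-1}$ and $\lambda_{m+1}$ satisfy this clause. The former only lowers $e_{m-1}$, and the latter only raises $e_m$.

(c) The labelling $\lambda_{m-1}$ satisfies $\alpha_m$ and gives $e_m$ the value 0. ∎

**Definition 8 (Stable Pair).** The pair $(\varphi,\lambda)$ is *stable* if $\Pi_N:\varphi$ is unsatisfiable, all critical paths are open, and $\psi_\alpha\models\varphi_\alpha$ at every protected vertex $\alpha$.

In a stable pair, $\lambda$ satisfies every vertex except $\tau$. Every clause covering $\tau$ has existential part $\neg y_1\lor\dots\lor\neg y_N$. In particular, every clause has an existential literal.

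**Lemma 5.** Let $(\varphi,\lambda)$ be stable. Then every universal literal occurs in $\varphi$, and every step (S6) that changes the prefix makes the formula satisfiable.

*Proof.* Fix $i$. In each of the halves $x_i=0$ and $x_i=1$ of the cube, form a graph on the directions other than $i$. It has an arc $j\to j'$ if a guard rule in that half has premise $j$ and head $j'$. We first show that both graphs are strongly connected.

For $x_i=1$, the ring provides $j-1\to j$ at $\tau^j$ and $j+1\to j$ at $\tau^{j,j+1}$. So cyclically adjacent directions other than $i$ are joined both ways.

For $x_i=0$, take a base vertex in that half whose $c$-coordinates alternate. It is off the cycle, so all its base edges are spare. At this vertex and its base neighbours, item 1 gives the arcs $N\to v$, $N\to\hat v$, and $v\to\hat v$. At the base part whose only 1 is at $r$, items 2 and 3 give $r\to N$ and $\hat v\to r$. Each of these arcs that avoids $i$ is available in this half. If $i\ne N$, every direction reaches $N$ and is reached from it. If $i=N$, the arcs $v\to\hat v\to r$ suffice.

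By Lemmas 3(b) and 4(b), each arc $j\to j'$ gives a clause that contains $\neg y_j$ and $y_{j'}$ and covers a vertex of that half. Consequently, if $R(x_i)$ contains one positive literal, it contains all $y_j$ with $j\ne i$. The same holds for negative literals, and for $R(\neg x_i)$.

The walk of item 4 passes through $\tau^i$ using two directions $j,j'\ne i$. The resulting clause contains $\neg y_j$ and $y_{j'}$. It covers $\tau^i$ but cannot cover $\tau$, so it contains $x_i$. Hence $R(x_i)$ contains both literals of every existential variable other than $y_i$.

Next, some clause contains $\neg x_i$ and an existential variable other than $y_i$. Otherwise, copy the values of $\lambda$ from the half $x_i=0$ to the other half, leaving the $i$-edges unchanged. The clauses without $\neg x_i$ then hold everywhere. So do those with $\neg x_i$, because they involve only $i$-edges and do not cover $\tau$. This contradicts unsatisfiability.

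So both $x_i$ and $\neg x_i$ occur, and $(x_i,y_j)\in\mathcal D^{\forall\mathrm{pure}}$ for all $j\ne i$. A step (S6) can therefore only enlarge dependency sets. If $y_i$ comes to depend on $x_i$, use $\lambda$ everywhere, but set $y_i=0$ at $\tau$ alone. This satisfies $\tau$, since the $i$-edge at $\tau$ is an open path. ∎

**Lemma 6.** Let $(\varphi,\lambda)$ be stable, with no odd edge of layer $k-1$ pebbled. Let an elementary step lead to $\varphi'$, with $\Pi_N:\varphi'$ unsatisfiable. Then there is a labelling $\lambda'$ such that $(\varphi',\lambda')$ is stable, and every open path whose first edge is not pebbled in $\varphi$ remains open.

*Proof.* Call the open paths with unpebbled first edge *relevant*. They include all critical paths. For (E1) and (E5), take $\lambda'=\lambda$. Step (E4) is impossible by Lemma 5.

For (E2), also take $\lambda'=\lambda$. A reducible clause $C$ has exactly one existential literal $\ell$, say on $y_i$, and loses its literal on $x_i$. Let $C$ cover $\alpha$, and let $e$ be the $i$-edge at $\alpha$. The new clause imposes $\ell$ at both ends of $e$. Since $\alpha\ne\tau$, the labelling $\lambda$ makes $\ell$ true on $e$.

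Suppose that $e=e_m$ lies on a relevant path. Then $\ell=y_i$ by Lemma 4(a). So $\lambda_m$ fails at $\alpha$, which forces $\alpha=\alpha_m$. Thus $e_m$ is pebbled, contradicting Lemma 4(c) or relevance. Hence $e$ lies on no relevant path. All relevant paths therefore remain open, and neither end of $e$ is protected.

For (E3), given a labelling $\mu$, let $\mu^*$ make $\ell$ true on all edges where it is pure and agree with $\mu$ elsewhere. If $\mu$ satisfies a vertex for $\varphi$, then $\mu^*$ satisfies it for $\varphi'$. Take $\lambda'=\lambda^*$. By Lemma 4(a), no edge of a relevant path is overwritten. So $(\lambda_m)^*=(\lambda^*)_m$, and the path remains open. At a protected vertex $\alpha$, no edge carries a pure literal, so $\varphi_\alpha\models\varphi'_\alpha$. ∎

### 3.5 The Lower Bound

Fix a refutation of $\Psi_{a,b}$ with space at most $s$. We have $s\ge N$, since every direction is the head of some rule. Set
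$$S=10N^2s,\qquad q=\lfloor w/(12S)\rfloor,$$
and assume $q\ge1$.

Take the part of the refutation before the first change of prefix, and expand it by Lemma 2 into matrices $\varphi^0=\psi,\varphi^1,\dots$. Each has at most $5Ns$ clauses. Each contains a matrix of the refutation and is therefore unsatisfiable under $\Pi_N$.

Let $T$ be the first time at which an odd edge of layer $k-1$ is pebbled. Starting from the all-ones labelling, Lemma 6 gives stable pairs $(\varphi^t,\lambda^t)$ for all $t\le T$. The time $T$ exists. Otherwise the last pair would be stable, so it would not contain the empty clause, and by Lemma 5 no change of prefix could follow.

An inner vertex is *clean* if every clause covering it also covers one of its twins. An odd route in segments $1,\dots,k-2$ is *blocked* if one of its vertices is not clean. A path is *direct* if its guard edges touch no base vertex other than $o$. Every odd edge of layer $k-1$ starts a direct path, which leaves $o$ through the $\hat1$-edge.

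**Lemma 7.** The following statements hold at every time $t\le T$.

(a) In each layer $1,\dots,k-1$, at most $S$ odd edges are pebbled.

(b) In each segment $1,\dots,k-2$, at most $Sw$ of the $w^2$ odd routes are blocked.

(c) If a direct open path starts with the last edge of an unblocked odd route in one of these segments, prefixing the route gives a direct open path.

(d) In each layer $1,\dots,k-1$, all but at most $2S$ odd edges start a direct open path.

*Proof.* (a) The rules at a twin are satisfied by the all-zero assignment, so they imply no positive unit. By stability, a clause that pebbles an odd edge of the layer covers no twin of its producer. It therefore fixes $u_1,\dots,u_{a-1}$, which leaves two odd words. At most $10Ns\le S$ odd edges of the layer are pebbled.

(b) Fix a clause and a state of index $i$. If the clause covers an inner vertex of this state but none of its twins, it fixes $u_j$ for all $j\in\{1,\dots,a\}\setminus\{i\}$. At this state, the route from $E_z(u)$ to $E_{z+1}(u')$ has the bits of $u'$ in positions $1,\dots,i-1$ and those of $u$ in positions $i+1,\dots,a$. An odd word is determined by its bits $1,\dots,a$, which are arbitrary. So the clause blocks at most $w^2/2^{a-1}=2w$ routes at this state. Summing over at most $5Ns$ clauses and $N$ states gives $Sw$.

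(c) We prepend one edge at a time. Let $e_1,\dots,e_M$ be direct and open, let the producer $\alpha_1$ be clean, and let $e_0$ be a premise of the rule for $e_1$. The labelling $\lambda_0$ differs from $\lambda_1$ only on $e_0$, so it suffices to show that it satisfies $\alpha_1$.

Let $\mu$ be the assignment of $y_1,\dots,y_N$ that $\lambda_0$ induces at $\alpha_1$, and let $\beta$ be a twin of $\alpha_1$. All core rules at $\beta$ have the direction of $e_0$ as a premise, so $\mu$ satisfies them. The guard rules at $\beta$ have their heads in spare directions or in directions $\hat v$. At $\alpha_1$, the edges in these directions are guard edges. They have value 1 by Lemmas 3(b) and 4(a), and the direct path avoids them. Thus $\mu$ satisfies $\psi_\beta$, and by stability also $\varphi^t_\beta$. Every clause covering $\alpha_1$ covers some such $\beta$, so $\mu$ satisfies $\varphi^t_{\alpha_1}$.

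(d) In layer $k-1$, all odd edges start a direct open path. Assume the claim for layer $z+1$. Then at least $w-2S\ge w/2$ of its odd edges start one. By (c), an odd edge of layer $z$ that starts none has at least $w/2$ blocked routes. By (b), there are at most $2S$ such edges. ∎

An edge is pebbled *during* an interval $I\subseteq\{0,\dots,T\}$ if it is pebbled at some time in $I$. We call $I$ *$z$-busy* if at least $5S$ odd edges of layer $z$ are pebbled during $I$.

**Lemma 8.** Let $1\le z\le k-2$.

(a) If $I$ is $(z+1)$-busy, at least $w/2$ odd edges of layer $z$ are pebbled during $I$.

(b) If at least $w/2$ odd edges of layer $z$ are pebbled during $I$, then $I$ contains $q$ disjoint $z$-busy intervals.

*Proof.* (a) Consider the first time in $I$. By Lemma 7(d), at most $2S$ odd edges of layer $z+1$ start no direct open path. By Lemma 7(b), at most $2S$ are the end of more than $w/2$ blocked routes. So some odd edge $e$ of that layer, pebbled during $I$, is of neither kind.

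By Lemma 7(c), at least $w/2$ odd edges of layer $z$ start an open path through $e$. When $e$ is pebbled, none of these paths is open, by Lemma 4(c). By Lemma 6, the first edge of each has been pebbled in between.

(b) Cut $I$ from left to right, ending each piece as soon as it is $z$-busy. By Lemma 7(a), fewer than $6S$ odd edges of layer $z$ are pebbled during any piece, including an incomplete last one. If there are $p$ complete pieces, then $6S(p+1)>w/2$. Hence $p\ge q$. ∎

**Theorem 3 (Length and Space).** Let $a,b\ge2$ and $N=6a+4b+7$. Every refutation of $\Psi_{a,b}$ by steps (S1)–(S6) with space at most $s$ has length at least
$$\Bigl\lfloor \frac{2^a}{120N^2s}\Bigr\rfloor^{2^b-2}.$$

*Proof.* The bound equals $q^{k-2}$, so we may assume $q\ge1$. Let $e$ be an odd edge of layer $k-1$ that is pebbled at time $T$. At time 0, every odd edge of layer $k-2$ starts an open path through $e$. By Lemmas 4(c) and 6, all these edges are pebbled during $\{0,\dots,T\}$.

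Lemma 8(b) gives $q$ disjoint $(k-2)$-busy intervals. Applying both parts of Lemma 8 for $z=k-3,\dots,1$ gives $q^{k-2}$ disjoint 1-busy intervals.

Adding clauses never removes a pebble. By Lemma 7(a), each of these intervals therefore contains a step (E5). Each step of the original refutation contributes at most one such step. ∎

**Corollary 1 (Exponential Space).** Every refutation of $\Psi_{a,b}$ by steps (S1)–(S6) has space at least
$$\min\Bigl\{\frac{2^a}{240N^2},\ \frac{2^b-2}{5N}\Bigr\}.$$
In particular, the minimum space for $\Psi_{a,a}$ is $\Omega(2^a/a^2)$ and $O(a2^a)$.

*Proof.* Take a shortest refutation with space at most $s$. It does not repeat a formula. There are $2^{N^2}$ prefixes and at most $(9^N+1)^s$ matrices, and $s\ge N$. So its length is at most $2^{5Ns}$. If $s\le2^a/(240N^2)$, Theorem 3 gives $5Ns\ge2^b-2$. The upper bound is Theorem 2. ∎

**Corollary 2 (Doubly Exponential Trade-off).** Fix an integer $\gamma\ge2$. The formulas $\Psi_{\gamma b,b}$ have $O(b)$ variables, refutations of length $2^{O(b)}$, and refutations of space $O(b2^b)$. Every refutation by steps (S1)–(S6) with space at most $2^{\gamma b}/(240N^2)$ has length at least $2^{2^b-2}$.

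*Proof.* Combine Theorems 2 and 3. ∎

Resolution on any variable is an instance of (S1), and keeping the input clauses available costs $O(N^4)$ space. Up to this additive term, the lower bounds therefore also hold for the usual clause space of Q-resolution and QU-resolution.

### 3.6 New Variables

The restriction to the original variables cannot be dropped for these formulas.

**Theorem 4.** After $a$ existential variables with dependency set $X$ have been added to its prefix, $\Psi_{a,b}$ has a refutation of space $O(N^4)$ and length $2^{O(N)}$.

*Proof.* Let $p_0$ be the universal variable for $u_0$, and let $p_1,\dots,p_a$ be the new variables. For $j=1,\dots,a$, add the four clauses of $p_j\leftrightarrow p_{j-1}\oplus u_j$ by (S3). All their outer resolvents on $p_j$ are tautological.

A single clause $L_{z,\pi}$ can now state that all edges of parity $\pi$ in layer $z$ have value 1. It requires $y_g$ at the base vertices of junction $z$ with $h=0$ and $p_a=\pi$. Given $L_{z,\pi}$, the clause $V_e$ from Theorem 2 has DQAT for each such edge $e$.

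For a word $u'$, consider the clause $L_{z+1,\pi}\lor(u\ne u')$. If $u'$ has parity $\pi$, it has DQAT given $U_{E_{z+1}(u')}$. Otherwise it has DQAT by the definitions of the $p_j$. Resolving these clauses along a binary tree gives $L_{z+1,\pi}$. Each resolvent has DQAT, because it contains $p_a$ and so all universal variables take part in the propagation.

The resulting graph of clauses has depth $O(N)$ and in-degree at most 2. Lemma 1 adds $L_{z+1,\pi}$ with $O(N)$ additional clauses and $2^{O(N)}$ steps. We then delete $L_{z,\pi}$.

Start with the odd facts of layer 0 and go through the odd layers. In the same way, the last odd layer and the even facts give the even layer 0, and we go through the even layers. Finally, apply Lemma 1 to the last segment and the guard. Here there are $2^{O(N)}$ paths, of length $O(N)$ and with in-degree sum $O(N^2)$. ∎

## 4 Conclusion

Unit propagation with universal reduction carries over soundly from QBF to DQBF, but the space needed to exploit it does not carry over. Without new variables, some refutable DQBFs must first be enlarged exponentially, in whatever order vivification, UPLA, DQRAT⁺, and the two dependency schemes are applied. For others, even a generous exponential bound on the formula size forces doubly exponentially many steps.

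These are worst-case results. They do not apply to techniques that add variables, such as universal expansion. Two questions remain open: how the bounds degrade when only a few new variables are allowed, and whether they hold for prefixes with a bounded number of distinct dependency sets.
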